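# Diffusivity Estimation from the Observed Increments of Finitely Many Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nüsken, Reich and Rozdeba estimate a constant diffusivity in the stochastic heat equation from the increments of a single finite volume cell. We determine how far this experiment can be pushed when the diffusivity varies in space. We consider the equation on the circle, with zero initial condition and a diffusivity of Hölder regularity $s\ge1$. The data come from $m$ time-independent linear sensors, read at $n$ equidistant times in a fixed interval, and the noise intensities are known. One cell identifies exactly one functional of the diffusivity, for which we find the exact asymptotic minimax risk. Optimised over all sensors and all estimators, the minimax error for the whole diffusivity is of order $(m\log n)^{-2s}$, provided that $m$ is at most a small power of $n$. The lower bound holds for every time step, even without measurement errors. The upper bound is attained by indicator functions of Borel sets which do not depend on $n$. In particular, a noisy continuous record of the heat contained in one suitably chosen set distinguishes any two positive Lipschitz diffusivities with certainty.

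## 1. Introduction

This paper is motivated by the last numerical experiment of Nüsken, Reich and Rozdeba [1]. They write down a stochastic heat equation with diffusivity $\theta(x)$, specialise to constant $\theta$, and recover that constant from the increments of one finite volume cell by an ensemble Kalman–Bucy filter. In another experiment, the same filter recovers an entire drift function. It is natural to ask whether a few observed increment processes can also deliver the function $\theta(x)$, if one is free to choose both the observation operator and the algorithm.

The statistical literature on the stochastic heat equation treats prescribed types of measurements. Altmeyer and Reiß [2] show that one smooth sensor of width $\delta$ yields the diffusivity at its location with the optimal rate $\delta$ as $\delta\to0$. Several such sensors are considered in [3]. A constant diffusivity can also be read off from the variations of the solution at a point [4,5]. Noisy observations of the whole field are used in [6] to estimate a forcing function and in [7] to estimate a variable diffusivity. We are not aware of a minimax rate for $\theta(\cdot)$ in which the sensors themselves are optimised.

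In this paper, we obtain such a rate on the circle, for zero initial condition and Hölder regularity $s\ge1$. With $m$ time-independent sensors and $n$ equidistant observation times it is
$$(m\log n)^{-2s},$$
as long as $m$ is at most a small power of $n$. Thus a fixed number of sensors never gives a polynomial rate, although a single sensor suffices for consistency. The dependence on $m$ is better than the rate $m^{-s}$ which exact knowledge of $\theta$ at $m$ points would give. We also show that the cell used in [1] identifies only the sum of $\sqrt\theta$ over its two faces.

Several ingredients come from elsewhere. The analysis of one cell rests on the relation between heat content and perimeter [8], and on the mechanism behind Cheridito's threshold $H=3/4$ for mixed fractional Brownian motion [9]. The lower bound is in the spirit of instability results for inverse problems [10,11]. It combines moment matching for mixtures [12], the low numerical rank of Laplace-type kernels [13], and the use of the Borsuk–Ulam theorem in [14]. The upper bound borrows the ideas of packing many experiments into one [15], of exploiting cross-correlations of ambient noise [16], and of inverting Laplace-type transforms by the Mellin transform [17].

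## 2. Mathematical problem formulation

We consider, on $\mathbb T=\mathbb R/2\pi\mathbb Z$, the equation
$$
{\rm d}u=\partial_x(\theta\,\partial_xu)\,{\rm d}t+\sigma^{1/2}{\rm d}W,\qquad u(\cdot,0)=0,\tag{1}
$$
driven by space-time white noise with known $\sigma>0$. For given $s\ge1$ and $B>0$, the diffusivity belongs to
$$
\Theta=\{\theta=e^{\vartheta}:\ \|\vartheta\|_{C^s}\le B\}.
$$
The norm is the maximum of the supremum norms of the derivatives of orders $0,\dots,\lceil s\rceil-1$ and the Hölder seminorm of exponent $s+1-\lceil s\rceil$ of the last one. In particular, $\vartheta$ is $B$-Lipschitz.

A *sensor* is an element of $H^{-1}(\mathbb T)$. This includes all square integrable weights and all point evaluations. Given sensors $K^1,\dots,K^m$, we adopt the observation model of [1],
$$
{\rm d}Y^i_t={\rm d}\langle K^i,u(\cdot,t)\rangle+R^{1/2}{\rm d}V_t^i,\qquad Y_0=0,\quad t\in[0,T].\tag{2}
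$$
Here $R\ge0$ is known, and the $V^i$ are standard Brownian motions, independent of each other and of $W$. Estimators use the values $Y_{l\Delta t}$, $l=1,\dots,n$, where $\Delta t=T/n$. For $1\le q\le\infty$, we are interested in
$$
\mathcal R_{n,m}=\inf_{K^1,\dots,K^m}\ \inf_{\widehat\theta}\ \sup_{\theta\in\Theta}\mathbb E_\theta\|\widehat\theta-\theta\|_{L^q}.
$$

Let $0=\lambda_0<\lambda_1\le\dots$ be the eigenvalues of $A_\theta=-\partial_x\theta\partial_x$, with orthonormal eigenfunctions $e_\nu$. The modes $u_\nu=\langle e_\nu,u\rangle$ are independent centred Gaussian processes with
$$
\mathbb E[u_\nu(t)u_\nu(t')]=\frac{\sigma}{2\lambda_\nu}\big(e^{-\lambda_\nu|t-t'|}-e^{-\lambda_\nu(t+t')}\big).\tag{3}
$$
Such expressions are extended to $\lambda_\nu=0$ by continuity. The series $\langle K,u\rangle=\sum_\nu\langle K,e_\nu\rangle u_\nu$ converges in mean square for every sensor. For sensors in $L^2$, we introduce the *heat content* and the total error covariance
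$$
h^{ik}(t)=\langle K^i,e^{-tA_\theta}K^k\rangle,\qquad C^{ik}=\sigma\langle K^i,K^k\rangle+R\,\delta_{ik}.
$$

Unless stated otherwise, constants in $\lesssim$, $\asymp$ and $O(\cdot)$, and constants called $c$, depend only on $s,B,\sigma,R,T$. The distance on $\mathbb T$ is written $|x-y|$.

**Lemma 1** (Heat content of unions of cells). *Let $K^i,K^k$ be step functions with jumps $\varepsilon_a^i,\varepsilon_a^k$ at finitely many points $x_a$. Then*
$$
-\dot h^{ik}(t)=\sum_{a,b}\varepsilon^i_a\varepsilon^k_b\,G_t(x_a,x_b).\tag{4}
$$
*The kernel $G_t$ is symmetric and, for $0<t\le\max(1,2T)$ and $\theta\in\Theta$, satisfies*
$$
|G_t(x,y)|\lesssim t^{-1/2}e^{-c|x-y|^2/t},\qquad 
G_t(x,y)=\sqrt{\frac{\theta(y)}{4\pi t}}\,e^{-\frac{|x-y|^2}{4\theta(y)t}}+O(t^{-1/4}).\tag{5}
$$

This follows from classical parametrix estimates, as explained in Appendix A. Section 3 treats a single cell. Section 4 proves the lower bound on $\mathcal R_{n,m}$, and Section 5 constructs sensors which attain it.

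## 3. Estimation from a single cell

In this section $m=1$ and $K=\mathbf 1_{[x_-,x_+]}$ is a cell of fixed length $\Delta x\in(0,2\pi)$, so that $C=\sigma\Delta x+R$. Constants may also depend on $\Delta x$. We set
$$
b(\theta)=\sqrt{\theta(x_-)}+\sqrt{\theta(x_+)}.
$$

**Theorem 1** (Single cell). *For $\theta,\theta'\in\Theta$, the laws of the continuous record $Y_{[0,T]}$ are equivalent if $b(\theta)=b(\theta')$, and mutually singular otherwise. For estimators based on $n$ observation times,*
$$
\lim_{n\to\infty}\ \log n\ \inf_{\widehat b}\sup_{\theta\in\Theta}\mathbb E_\theta\big(\widehat b-b(\theta)\big)^2=\frac{16\pi}{T}\Big(\Delta x+\frac R\sigma\Big)^2 .
$$

*Proof.* Differentiating (3) in $t$ and $t'$ and summing over the modes gives
$$
\operatorname{Var}\int_0^Tf\,{\rm d}Y=C\,\langle f,(I-\mathcal K_\theta)f\rangle_{L^2[0,T]},\qquad 
\mathcal K_\theta(t,t')=-\frac{\sigma}{2C}\big[\dot h(|t-t'|)+\dot h(t+t')\big].\tag{6}
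$$
The mode $\nu=0$ alone shows that $I-\mathcal K_\theta\succeq\sigma\Delta x^2/(2\pi C)$. By Lemma 1, $-\dot h(t)=b(\theta)/(2\sqrt{\pi t})+O(t^{-1/4})$. Hence $\mathcal K_\theta=b(\theta)\mathcal B+\mathcal E_\theta$, where
$$
\mathcal B(t,t')=\frac{\sigma}{4\sqrt\pi\,C}\big[|t-t'|^{-1/2}+(t+t')^{-1/2}\big],\qquad|\mathcal E_\theta(t,t')|\lesssim|t-t'|^{-1/4}.
$$
The operator $\mathcal E_\theta$ is Hilbert–Schmidt, while $\mathcal B$ is bounded but not Hilbert–Schmidt. By the Feldman–Hájek theorem [18], two centred Gaussian processes with bounded, boundedly invertible covariance operators have equivalent laws if the difference of these operators is Hilbert–Schmidt, and singular laws otherwise. This proves the first claim.

Let a subscript $n$ denote compression to the step functions on the time grid, in their natural orthonormal basis. Write $\|\cdot\|_2$ and $\|\cdot\|_4$ for Schatten norms. The vector $Z$ of observed increments, divided by $\sqrt{C\Delta t}$, has covariance $\Sigma=I-\mathcal K_{\theta,n}$.

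The compression of $|t-t'|^{-1/2}$ has off-diagonal entries $\Delta t^{1/2}\big(|l-l'|^{-1/2}+O(|l-l'|^{-3/2})\big)$ and diagonal entries $O(\Delta t^{1/2})$. The kernel $(t+t')^{-1/2}$ is smaller and is square integrable. The entries of $\mathcal E_{\theta,n}$ are $O(\Delta t^{3/4}(1+|l-l'|)^{-1/4})$. Therefore
$$
\|\mathcal B_n\|_2^2\sim\frac{\sigma^2T\log n}{8\pi C^2},\qquad\operatorname{tr}(\mathcal B_n\mathcal E_{\theta,n})=O(1).\tag{7}
$$
The kernel of $\mathcal B^2$ is $O(1+|\log|t-t'||)$, so $\|\mathcal B\|_4<\infty$ and
$$
\|\mathcal B_n\mathcal K_{\theta,n}\|_2\le\|\mathcal B\|_4\|\mathcal K_\theta\|_4\lesssim1.\tag{8}
$$
Consider $\widehat b=(\operatorname{tr}\mathcal B_n-Z^{\rm T}\mathcal B_nZ)/\|\mathcal B_n\|_2^2$. By (7), its bias is $O(1/\log n)$. By (8), its variance is
$$
2\operatorname{tr}[(\mathcal B_n\Sigma)^2]/\|\mathcal B_n\|_2^4\sim2/\|\mathcal B_n\|_2^2,
$$
uniformly over $\Theta$. This gives the upper bound.

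For the lower bound, restrict to constants $\theta=b^2/4$ with $b\in[2e^{-B/2},2e^{B/2}]$. Then $G_t$ is a periodised Gaussian, and $\mathcal E_\theta$ consists of Gaussian terms evaluated at distances bounded away from zero. Thus $\partial_b\mathcal E_\theta$ has a bounded kernel. From $\Sigma^{-1}=I+\Sigma^{-1}\mathcal K_{\theta,n}$ and (8), we get $\|\Sigma^{-1}\partial_b\Sigma+\mathcal B_n\|_2\lesssim1$. The Fisher information is therefore
$$
I_n(b)=\tfrac12\operatorname{tr}[(\Sigma^{-1}\partial_b\Sigma)^2]\sim\tfrac12\|\mathcal B_n\|_2^2,
$$
uniformly in $b$. Fix a smooth prior density which vanishes at the endpoints and has finite Fisher information $I_0$. The van Trees inequality [19] bounds the Bayes risk from below by $(\sup_bI_n(b)+I_0)^{-1}$, which completes the proof. ∎

**Remark 1.** A constant diffusivity is thus determined exactly by one cell, for every $T>0$ and $R\ge0$. The finite volume SDE simulated in [1] does not share this property, since its laws are equivalent by Girsanov's theorem.

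**Remark 2.** Roughness of the sensor is essential. If $K\in H^{1/2}$ and $\int K\ne0$, then
$$
\int_0^\infty\dot h^2\,{\rm d}t\le\frac12\Big(\sum_\nu\lambda_\nu^{1/2}\langle K,e_\nu\rangle^2\Big)^2<\infty,
$$
and (6) shows that all $\theta\in\Theta$ give equivalent laws.

## 4. A lower bound for arbitrary sensors

We now allow any sensors in (2).

**Theorem 2** (Lower bound). *There is $c>0$, depending only on $s$ and $B$, with the following property. For all $n\ge2$, $1\le m\le n$, $\Delta t>0$, $\sigma>0$, $R\ge0$ and $K^1,\dots,K^m\in H^{-1}(\mathbb T)$, every estimator, randomised or not, satisfies*
$$
\sup_{\theta\in\Theta}\mathbb E_\theta\|\widehat\theta-\theta\|_{L^1}\ge c\,(m\log n)^{-2s}.
$$

### 4.1. Moment matching

We first show that few continuous functionals of $\theta$ almost determine the law of the data.

**Lemma 2** (Effective dimension of the data). *In the setting of Theorem 2, there are an integer $1\le d\le c_0m^2\log^2n$, with $c_0$ an absolute constant, and a map $F:\Theta\to\mathbb R^d$, continuous in the supremum norm, with the following property. If $F(\theta)=F(\theta')$, then the two laws of the data are within total variation distance $1/10$.*

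*Proof.* A sampled mode with eigenvalue $\lambda$ is an autoregression with coefficient $r=e^{-\lambda\Delta t}$ and innovation variance $v(\lambda)=\sigma(1-r^2)/(2\lambda)$. Its covariance matrix is $v(\lambda)M(r)$, where
$$
M(r)=(I-rS)^{-1}(I-rS^{\rm T})^{-1}
$$
and $S$ is the nilpotent $n\times n$ shift. With $\mathbf k_\nu=(\langle K^i,e_\nu\rangle)_{i\le m}$ and $r_\nu=e^{-\lambda_\nu\Delta t}$, the data have covariance
$$
\Sigma_\theta=\sum_\nu v(\lambda_\nu)\,M(r_\nu)\otimes\mathbf k_\nu\mathbf k_\nu^{\rm T}+\Sigma_V,\tag{9}
$$
where $\Sigma_V\succeq0$ does not depend on $\theta$. The matrix $M(r)$ is a polynomial in $r$. It satisfies $M(r)\succeq I/4$ on $[0,1]$, and $\|M(r)\|\le(en)^2$ for complex $|r|\le1+1/n$.

Let $l_0=\lceil\log_2n\rceil$. Cover $[0,1]$ by the intervals $[1-2^{-l},1-2^{-l-1}]$ for $0\le l<l_0$, together with $[1-2^{-l_0},1]$. If one of them has centre $a$ and half-length $\eta$, then the disc $|r-a|\le3\eta$ lies in $|r|\le1+1/n$. By Cauchy's estimate, the first $J$ terms of the Taylor series at $a$ approximate $M$ on $|r-a|\le2\eta$ with error at most $3(en)^2(2/3)^J$. For some $J=O(\log n)$, this is at most $\epsilon=1/(100n)$.

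Glue these polynomials together by a continuous partition of unity subordinate to the doubled intervals. The result is
$$
\widetilde M(r)=\sum_\alpha f_\alpha(r)M_\alpha,
$$
with $O(\log^2n)$ continuous scalar functions $f_\alpha$ and fixed symmetric matrices $M_\alpha$. All constants here are absolute, and
$$
(1-4\epsilon)M(r)\preceq\widetilde M(r)\preceq(1+4\epsilon)M(r),\qquad r\in[0,1].\tag{10}
$$

Let $F(\theta)$ list the entries of the $m\times m$ matrices $\sum_\nu v(\lambda_\nu)f_\alpha(r_\nu)\mathbf k_\nu\mathbf k_\nu^{\rm T}$. The function $(1+\lambda)v(\lambda)f_\alpha(e^{-\lambda\Delta t})$ is continuous on $[0,\infty]$, hence a uniform limit of polynomials in $(1+\lambda)^{-1}$. Each entry of $F$ is therefore a uniform limit on $\Theta$ of linear combinations of the quantities $\langle K^i,(1+A_\theta)^{-l}K^k\rangle$, $l\ge1$. These are continuous in $\theta$, because $(1+A_\theta)^{-1}:H^{-1}\to H^1$ is norm continuous in $\theta$. So $F$ is continuous.

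Replacing $M$ by $\widetilde M$ in (9) gives a matrix which depends on $\theta$ only through $F(\theta)$. By (10), it lies between $(1-4\epsilon)\Sigma_\theta$ and $(1+4\epsilon)\Sigma_\theta$. Thus $F(\theta)=F(\theta')$ implies
$$
(1-9\epsilon)\Sigma_\theta\preceq\Sigma_{\theta'}\preceq(1+9\epsilon)\Sigma_\theta .
$$
The two Gaussian laws then have the same support, of dimension at most $nm\le n^2$. Their Kullback–Leibler divergence is at most $\frac12n^2(9\epsilon)^2<1/100$. Pinsker's inequality finishes the proof. ∎

### 4.2. Indistinguishable diffusivities

*Proof of Theorem 2.* Take $d$ and $F$ from Lemma 2. For $a$ in the unit sphere $S^d\subset\mathbb R^{d+1}$, the polynomial $Q_a(y)=\sum_{i=0}^da_iy^i$ has at most $d$ roots. Hence the $d$-th largest of $|Q_a(1)|,\dots,|Q_a(2d)|$ is positive. By compactness, it is bounded below by some $\mu>0$.

Let $\eta_l(a)$ be the projection of $Q_a(l)/\mu$ onto $[-1,1]$. Each $\eta_l$ is odd and continuous, and for every $a$ at least $d$ of the values $\eta_1(a),\dots,\eta_{2d}(a)$ equal $\pm1$.

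Fix a nonzero $\psi\in C_c^\infty(0,1)$ and define
$$
\vartheta_a(x)=\beta\,d^{-s}\sum_{l=1}^{2d}\eta_l(a)\,\psi\Big(\frac{d}{\pi}x-l+1\Big),\qquad x\in[0,2\pi).
$$
The summands have disjoint supports, so $\|\vartheta_a\|_{C^s}\le B$ for a sufficiently small $\beta=\beta(s,B)$. By the Borsuk–Ulam theorem, the continuous map $a\mapsto F(e^{\vartheta_a})$ from $S^d$ to $\mathbb R^d$ takes the same value at two antipodal points. The corresponding diffusivities $\theta_\pm=e^{\pm\vartheta_a}$ satisfy
$$
\|\theta_+-\theta_-\|_{L^1}\ge2\|\vartheta_a\|_{L^1}\ge2\pi\beta\|\psi\|_{L^1}d^{-s}.
$$
By Lemma 2 and the triangle inequality, the risks of any estimator at $\theta_+$ and $\theta_-$ add up to at least $\frac9{10}\|\theta_+-\theta_-\|_{L^1}$. ∎

**Remark 3.** The proof uses only that the generator is self-adjoint and nonnegative, with a resolvent depending continuously on $\theta$. It therefore also applies to the finite volume discretisation of (1) with face values $\theta_{i+1/2}$, for any grid and any observation matrix $H$ with $m$ rows. In particular, it bounds the accuracy of the time-discretised filter of [1] for every ensemble size.

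## 5. Estimation from combs of cells

The lower bound is attained by sensors which measure the total heat in a set.

**Theorem 3** (Upper bound). *For every $m\ge1$ there are Borel sets $E^1,\dots,E^m\subset\mathbb T$, depending only on $m$, such that the sensors $K^i=\mathbf 1_{E^i}$ admit estimators with*
$$
\sup_{\theta\in\Theta}\mathbb E_\theta\|\widehat\theta_n-\theta\|_{L^\infty}\lesssim(m\log n)^{-2s}+m^4n^{-1/1280},\qquad n\ge2 .
$$

A cell of width $\ell$ at position $x$ loses its heat on the time scale $\ell^2/\theta(x)$. We use many cells whose widths vary exponentially along an arc, so that position is encoded by time scale. The logarithm of the time scale ranges over an interval of length of order $\log n$, and it can be resolved to order $1/\log n$. Finally, each of about $m^2$ pairs of sensors receives its own arc.

### 5.1. Construction of the sensors

If $m\ge6$, form three disjoint groups of $\lfloor m/3\rfloor$ sensors and put $P=3\binom{\lfloor m/3\rfloor}{2}$. Assign to each $p\in\{0,\dots,P-1\}$ a different pair $\{i,k\}$, $i\ne k$, from group $p\bmod3$. If $m\le5$, put $P=1$ and assign $i=k=1$ to $p=0$. In both cases let
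$$
w=2\pi/P\asymp m^{-2},\qquad I_p=[pw,(p+3)w)\subset\mathbb R .
$$
For $m\ge6$, the arcs of one group project to disjoint subsets of $\mathbb T$. For $m\le5$, the interval $I_0$ winds three times around $\mathbb T$.

For each *level* $j\ge1$, set
$$
N_j=2^{4^j},\qquad L_j=\tfrac1{20}\log N_j,\qquad\ell_{p,j}(x)=wN_j^{-2}e^{-L_j(x/w-p)/2}.
$$
The *comb* $F_{p,j}$ is the projection to $\mathbb T$ of the $N_j$ cells
$$
[x,x+\ell_{p,j}(x)],\qquad x=pw+3aw/N_j,\quad a=0,\dots,N_j-1 .
$$
Within a group, the left endpoints of the level $j$ cells are distinct points of a grid of mesh $w/N_j$ on $\mathbb T$. For $P=1$ this holds because $3$ does not divide $N_j$. These cells are therefore separated by at least $w/(2N_j)$.

Let $F_p$ be the set of points which belong to a finite, odd number of the combs $F_{p,j}$, $j\ge1$. Let $E^i$ be the union of those $F_p$ whose pair contains $i$.

### 5.2. Realised covariances

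Fix $p$ and its pair $\{i,k\}$, and write $h=h^{ik}$. The data give access to
$$
D(\tau)=h(0)-\frac1\tau\int_0^\tau h(t)\,{\rm d}t=-\int_0^\tau\Big(1-\frac t\tau\Big)\dot h(t)\,{\rm d}t .\tag{11}
$$
For $\tau\in[\Delta t,T]$, let $\tau'=\Delta t\lfloor\tau/\Delta t\rfloor$, $J=\lfloor T/\tau'\rfloor$ and $Z_l=Y_{l\tau'}-Y_{(l-1)\tau'}$, and define
$$
\widehat D(\tau)=\frac1\sigma\Big(C^{ik}-\frac1{J\tau'}\sum_{l=1}^JZ_l^iZ_l^k\Big).
$$
For all other $\tau>0$, put $\widehat D(\tau)=0$.

**Lemma 3** (Realised covariance). *For all $\tau>0$,*
$$
\mathbb E_\theta|\widehat D(\tau)-D(\tau)|\lesssim\sqrt\tau+\sqrt{\Delta t/\tau}.
$$

*Proof.* Since $|h|\le2\pi$, the claim is clear outside $[\Delta t,T]$. Also $|\tau D'(\tau)|\le4\pi$, so $|D(\tau)-D(\tau')|\lesssim\Delta t/\tau$.

By (3), the $l$-th increment of a mode has variance
$$
\sigma\frac{1-r}{\lambda}-\sigma\frac{(1-r)^2r^{2(l-1)}}{2\lambda},\qquad r=e^{-\lambda\tau'}.
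$$
The second terms sum over $l$ to at most $\sigma\tau'/2$. Summing over the modes gives $\mathbb E_\theta\widehat D(\tau)=D(\tau')+O(1/J)$.

The operator $\mathcal K_\theta$ in (6) is nonnegative for every sensor in $L^2$. Hence the vectors $(Z^i_l\pm Z^k_l)_l$ have covariance matrices of norm $O(\tau')$. By polarisation, $\operatorname{Var}\widehat D(\tau)\lesssim1/J\lesssim\tau$. ∎

### 5.3. The heat content of a comb

Let $j$ be the largest level with $N_j^8\le n$, and abbreviate
$$
N=N_j,\qquad L=L_j,\qquad\delta=w/N,\qquad\Lambda=\log(4N^4/w^2).
$$
Since $N_{j+1}=N^4$, we have $L>\frac1{640}\log n$. Theorem 3 is trivial for bounded $n$, so we may assume that $j\ge2$ and $L\ge1+8\pi B$. The function
$$
z(x)=\Lambda+L(x/w-p)+\vartheta(x)\tag{12}
$$
is then an increasing bijection of $\mathbb R$, and $e^{z(x)}=4\theta(x)/\ell_{p,j}(x)^2$. We introduce
$$
\kappa(y)=\frac1{\sqrt\pi}\int_0^1\frac{1-r}{\sqrt r}\big(1-e^{-1/(ry)}\big){\rm d}r
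$$
and
$$
U(v)=\int_{I_p}\sqrt{\theta(x)}\,\kappa(e^{z(x)-v})\,{\rm d}x,\qquad\widehat U(v)=\frac{3w}{N}e^{v/2}\widehat D(e^{-v}).
$$

**Lemma 4** (Reduction to a convolution equation). *For all $v\in\mathbb R$,*
$$
\mathbb E_\theta|\widehat U(v)-U(v)|\lesssim w^{-1}N^{-1/2}e^{|v-\Lambda|}.
$$

*Proof.* Let $h_j$ be the heat content of the pair of sensors obtained by discarding all levels above $j$. We claim that, for all $t>0$,
$$
-\dot h_j(t)=\frac{N}{3w\sqrt{\pi t}}\int_{I_p}\sqrt\theta\,\big(1-e^{-1/(te^{z})}\big){\rm d}x+O\Big(\frac{P^2N}{\sqrt t}\big[N^{-1/2}+(t/\delta^2)^{1/4}\big]\Big).\tag{13}
$$
For $t>\delta^2$, the spectral theorem gives $|\dot h_j(t)|\lesssim1/t\lesssim PNt^{-1/2}$. The main term is $O(Nt^{-1/2})$, so (13) holds.

For $t\le\delta^2$ we use (4), summing over the cell endpoints in the group of $p$. All jumps have modulus at most one. Call a level $j$ cell *regular* if it contains no endpoint from a lower level. Call an endpoint *exceptional* if it does not belong to a regular cell. Since $N_{j-1}=N^{1/4}$, there are $O(PN^{1/4})$ exceptional endpoints. There are three kinds of terms.

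(a) *At least one endpoint is exceptional.* By (5) and the spacing of the cells, the sum of $|G_t(x,\cdot)|$ over all level $j$ endpoints is $O(t^{-1/2})$ for every $x$. There are $O(P^2N^{1/2})$ pairs of exceptional endpoints. The total contribution is thus $O(P^2N^{1/2}t^{-1/2})$.

(b) *The endpoints belong to different regular cells.* They are at least $\delta/2$ apart. By (5), these terms contribute
$$
O\big(PNt^{-1/2}e^{-c\delta^2/t}\big)=O\big(PNt^{-1/2}(t/\delta^2)^{1/4}\big).
$$

(c) *Both endpoints belong to the same regular cell $[x,x+\ell]$.* Only cells of $F_{p,j}$ contribute, since no other level $j$ comb is shared by $i$ and $k$. Near such a cell the two truncated sensors coincide, and their jumps at its two ends are $\pm1$ and $\mp1$. By (5), the cell contributes
$$
G_t(x,x)+G_t(x+\ell,x+\ell)-2G_t(x+\ell,x)=\sqrt{\frac{\theta(x)}{\pi t}}\big(1-e^{-1/(te^{z(x)})}\big)+O(t^{-1/4}+\ell t^{-1/2}).
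$$

Since $\delta\le1$ and $\ell\le2\pi N^{-2}$, the remainders in (c) fit into the error term of (13). So do the missing main terms of the irregular cells. The complete sum of main terms is $N/(3w)$ times a Riemann sum of mesh $3w/N$. Because $z$ is monotone, the integrand in (13) has total variation $O(1)$ on $I_p$. Replacing the sum by the integral therefore costs $O(t^{-1/2})$. This proves (13).

Insert (13) into (11) with $\tau=e^{-v}$, and multiply by $3w/(N\sqrt\tau)$. The main term becomes $U(v)$. Since $\tau/\delta^2=e^{\Lambda-v}/(4N^2)$, the error becomes $O(w^{-1}N^{-1/2}e^{|v-\Lambda|/4})$.

The discarded levels have total length $O(N^{-4})$, so they change $h$ and $D$ by $O(N^{-2})$. After the same multiplication, this is $O(N^{-1}e^{(v-\Lambda)/2})$. Finally, Lemma 3 and $n\ge N^8$ bound the statistical error by a multiple of
$$
\frac wN\big(1+\sqrt{\Delta t}\,e^{v}\big)\lesssim w^{-1}N^{-1}e^{|v-\Lambda|}.\qquad∎
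$$

### 5.4. Deconvolution

Fix a real even Schwartz function $\Psi$ whose Fourier transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Set
$$
\Psi_L(z)=L\Psi(Lz)e^{-z^2},\qquad g(z)=\frac12\int_0^\infty e^{-y/2}\Psi_L(z-y)\,{\rm d}y .
$$
Then $g+2g'=\Psi_L$ and $|g(z)|\lesssim e^{-|z|/2}$. Moreover,
$$
\int|z|^s|\Psi_L|\,{\rm d}z\lesssim L^{-s},\qquad\int z^l\Psi_L\,{\rm d}z=\delta_{l0}+O(e^{-cL^2}),\quad l=0,\dots,\lceil s\rceil-1.\tag{14}
$$
The second relation follows from Parseval's identity, since the Fourier transform of $z^le^{-z^2}$ has Gaussian tails.

**Lemma 5** (Inversion kernel). *There is a continuous real function $\varphi$ with*
$$
\int\kappa(e^{z-v})\varphi(v)\,{\rm d}v=g(z),\qquad|\varphi(v)|\lesssim e^{5L-2|v|}.
$$

*Proof.* Write $\zeta=\xi+{\rm i}\omega$ and $\widetilde\Psi_L(\zeta)=\int e^{\zeta z}\Psi_L(z)\,{\rm d}z$. Expressing $L\Psi(Lz)$ as a Fourier integral over $[-2L,2L]$ gives
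$$
|\widetilde\Psi_L(\zeta)|\lesssim L\,e^{-(|\omega|-2L)_+^2/4},\qquad|\xi|\le2 .
$$
For $0<\xi<1/2$, direct integration yields
$$
\int e^{\zeta z}\kappa(e^z)\,{\rm d}z=\frac{-\Gamma(-\zeta)}{\sqrt\pi\,(\frac12-\zeta)(\frac32-\zeta)},\qquad\int e^{\zeta z}g(z)\,{\rm d}z=\frac{\widetilde\Psi_L(\zeta)}{1-2\zeta}.
$$
The second transform divided by the first is an entire function, and we define
$$
\varphi(v)=\frac1{2\pi}\int e^{-\zeta v}\,\frac{\sqrt\pi\,(\zeta-\frac32)}{2\,\Gamma(-\zeta)}\,\widetilde\Psi_L(\zeta)\,{\rm d}\omega .
$$
By Stirling's formula, the fraction is $O(e^{2|\omega|})$ for $|\xi|\le2$. The integral is therefore independent of $\xi\in[-2,2]$, and it is real by conjugate symmetry. The choices $\xi=\pm2$ give the bound. The choice $\xi=1/4$, together with Fubini's theorem and Fourier inversion, gives the identity. ∎

*Proof of Theorem 3.* Let $x(\cdot)$ be the inverse of (12), and put
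$$
\chi(z)=\vartheta(x(z)),\qquad\rho(z)=e^{\chi(z)/2}.
$$
The map $\Phi(x)=x+(w/L)\vartheta(x)$ has derivative in $[3/4,5/4]$, and
$$
\rho(z)=(\sqrt\theta\circ\Phi^{-1})\big(pw+w(z-\Lambda)/L\big).
$$
Since $s\ge1$, the functions $\sqrt\theta\circ\Phi^{-1}$ are uniformly bounded in $C^s(\mathbb R)$. Hence the Taylor polynomial of $\rho$ of degree $\lceil s\rceil-1$ at any point has bounded coefficients, and its remainder at distance $y$ is $O((w|y|/L)^s)$. By (14),
$$
\|\Psi_L*\rho-\rho\|_\infty\lesssim(w/L^2)^s+e^{-cL^2}.\tag{15}
$$

For $y$ in $\mathcal Z=[\Lambda+L-B,\Lambda+2L+B]$, define
$$
\widehat\rho(y)=\frac Lw\int\widehat U(v)\,\varphi(v-y)\,{\rm d}v .
$$
We first evaluate this expression with $U$ in place of $\widehat U$. From (12), $x'(z)=(w/L)(1-\chi'(z))$, and so $\sqrt\theta\,{\rm d}x=(w/L)(\rho-2\rho')\,{\rm d}z$. Let $z_\pm$ be the endpoints of $z(I_p)$. Lemma 5 and an integration by parts give
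$$
\begin{aligned}
\frac Lw\int U(v)\varphi(v-y)\,{\rm d}v&=\int_{z_-}^{z_+}(\rho-2\rho')(z)\,g(z-y)\,{\rm d}z\\
&=\int_{z_-}^{z_+}\rho(z)\Psi_L(z-y)\,{\rm d}z-2\big[\rho(z)g(z-y)\big]_{z_-}^{z_+}.
\end{aligned}
$$
Since $|z_\pm-y|\ge L-2B$, this equals $(\Psi_L*\rho)(y)+O(e^{-L/2})$.

Next, $|\varphi(v-y)|\lesssim e^{5L-2\operatorname{dist}(v,\mathcal Z)}$ for all $y\in\mathcal Z$, and $\mathcal Z\subset[\Lambda,\Lambda+3L]$. By Lemma 4, replacing $U$ by $\widehat U$ causes an error whose supremum over $\mathcal Z$ has expectation at most a multiple of
$$
Lw^{-2}N^{-1/2}e^{8L}=Lw^{-2}e^{-2L}.
$$
Together with (15), this shows that
$$
\mathbb E_\theta\sup_{\mathcal Z}|\widehat\rho-\rho|\lesssim(w/L^2)^s+e^{-L/2}+Lw^{-2}e^{-2L}.\tag{16}
$$
Only the last term in (16) comes from a random quantity.

It remains to undo the change of variables. Project $\widehat\rho$ onto $[e^{-B/2},e^{B/2}]$, and let $\widehat\chi$ be twice the logarithm of the result. Then $\widehat\chi$ is continuous, and $\eta_p:=\sup_{\mathcal Z}|\widehat\chi-\chi|\lesssim\sup_{\mathcal Z}|\widehat\rho-\rho|$.

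For $x$ in the middle third of $I_p$, put $y_x=\Lambda+L(x/w-p)$. The number $\vartheta(x)$ solves $a=\chi(y_x+a)$, and $\chi$ is $\frac13$-Lipschitz. Let $\widehat\vartheta(x)$ be the smallest minimiser of $|a-\widehat\chi(y_x+a)|$ over $a\in[-B,B]$. The minimum is at most $\eta_p$, so
$$
|\widehat\vartheta(x)-\chi(y_x+\widehat\vartheta(x))|\le2\eta_p,\qquad\text{and hence}\qquad|\widehat\vartheta(x)-\vartheta(x)|\le3\eta_p .
$$

The middle thirds partition $\mathbb T$, so this defines $\widehat\theta_n=e^{\widehat\vartheta}$ everywhere. We bound the maximum of the $P$ random errors by their sum and obtain
$$
\mathbb E_\theta\|\widehat\theta_n-\theta\|_{L^\infty}\lesssim(m\log n)^{-2s}+e^{-L/2}+m^6e^{-L}.
$$
If $m^2e^{-L/2}\le1$, the last two terms are at most $2m^4e^{-L/2}\le2m^4n^{-1/1280}$. Otherwise $m^4n^{-1/1280}\ge1$, and the claim holds because $\widehat\theta_n$ and $\theta$ are bounded. ∎

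### 5.5. Discussion

We can now answer the question raised in the introduction.

**Corollary 1** (Optimal rate and identifiability).

*(i) Let $\gamma=1/(1300(2s+4))$. For $1\le q\le\infty$, $n\ge2$ and $1\le m\le n^\gamma$,*
$$
\mathcal R_{n,m}\asymp(m\log n)^{-2s}.
$$

*(ii) There is a Borel set $E\subset\mathbb T$ such that, for the single sensor $\mathbf 1_E$ and all $T>0$, $\sigma>0$ and $R\ge0$, any two distinct positive Lipschitz diffusivities give mutually singular laws of $Y_{[0,T]}$.*

*Proof.* For $m\le n^\gamma$, the second term in Theorem 3 is dominated by the first, and Theorem 2 gives the matching lower bound. For (ii), take $m=1$, $s=1$ and $B$ so large that both diffusivities lie in $\Theta$. Along $n=2^l$, the bounds of Theorem 3 are summable. Hence $\widehat\theta_n\to\theta$ almost surely under every $\theta\in\Theta$. ∎

The estimator does not use $s$, so it adapts to the regularity. For a given $n$, the levels above $j$ may be dropped, which only removes an error term in Lemma 4. The optimal rate is therefore also attained by finite unions of cells. We have not optimised the numerical exponents, and the construction is not intended as a practical design.

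## 6. Conclusions

For the stochastic heat equation on the circle with zero initial condition, we have determined what the increments of finitely many fixed sensors reveal about a diffusivity of regularity $s\ge1$. The cell of [1] identifies one number, at the rate $(\log n)^{-1/2}$. The best $m$ sensors, read at $n$ equidistant times, identify the whole function at the rate $(m\log n)^{-2s}$ for $m\le n^\gamma$. Neither a longer time step nor the removal of measurement errors improves this order. The sharp rate for larger $m$, for $s<1$, and in higher dimensions is left open.

## Appendix A. The heat content of unions of cells

We prove Lemma 1. For $\nu\ge1$, set $g_\nu=\lambda_\nu^{-1/2}\theta e_\nu'$. Then $g_\nu'=-\lambda_\nu^{1/2}e_\nu$ and $-\theta g_\nu''=\lambda_\nu g_\nu$. The $g_\nu$ are orthonormal in $L^2({\rm d}x/\theta)$, and a function orthogonal to all of them has zero derivative. Together with a normalised constant $g_0$, they therefore form an orthonormal basis. Define
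$$
G_t(x,y)=\sum_{\nu\ge0}e^{-\lambda_\nu t}g_\nu(x)g_\nu(y).
$$
Integration by parts gives $\lambda_\nu^{1/2}\langle K^i,e_\nu\rangle=\sum_a\varepsilon_a^ig_\nu(x_a)$. This also holds for $\nu=0$, since the jumps sum to zero. Identity (4) follows.

The function $G_t(x,y)/\theta(y)$ is the fundamental solution of $\partial_t-\theta\partial_x^2$ on $\mathbb T$. It is the periodisation of the fundamental solution $\mathcal G_t(x,y)$ on $\mathbb R$. Levi's parametrix construction [20, Chapter IV, §§11–13] shows the following. If $\theta$ is bounded, bounded away from zero and $\alpha$-Hölder with $0<\alpha<1$, then on bounded time intervals
$$
\Big|\mathcal G_t(x,y)-(4\pi\theta(y)t)^{-1/2}e^{-\frac{(x-y)^2}{4\theta(y)t}}\Big|\le c_1\,t^{(\alpha-1)/2}e^{-c_2(x-y)^2/t}.
$$
The constants depend only on $\alpha$, these bounds on $\theta$, and the time interval. We take $\alpha=1/2$ and sum over the periodic images of $y$. All images except a nearest one lie at distance at least $\pi$ from $x$ and contribute $O(1)$ in total. This gives (5). ∎

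## References

1. Nüsken, N.; Reich, S.; Rozdeba, P.J. State and parameter estimation from observed signal increments. *Entropy* **2019**, *21*, 505.
2. Altmeyer, R.; Reiß, M. Nonparametric estimation for linear SPDEs from local measurements. *Ann. Appl. Probab.* **2021**, *31*.
3. Altmeyer, R.; Tiepner, A.; Wahl, M. Optimal parameter estimation for linear SPDEs from multiple measurements. *Ann. Statist.* **2024**, *52*.
4. Pospíšil, J.; Tribe, R. Parameter estimates and exact variations for stochastic heat equations driven by space-time white noise. *Stoch. Anal. Appl.* **2007**, *25*.
5. Bibinger, M.; Trabs, M. Volatility estimation for stochastic PDEs using high-frequency observations. *Stochastic Process. Appl.* **2020**, *130*.
6. Reich, S.; Rozdeba, P.J. Posterior contraction rates for non-parametric state and drift estimation. arXiv:2003.09219, 2020.
7. Pasemann, G.; Reiß, M. Nonparametric diffusivity estimation for the stochastic heat equation from noisy observations. Preprint, 2024.
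8. Miranda, M.; Pallara, D.; Paronetto, F.; Preunkert, M. Short-time heat flow and functions of bounded variation in $\mathbb R^N$. *Ann. Fac. Sci. Toulouse Math.* **2007**, *16*.
9. Cheridito, P. Mixed fractional Brownian motion. *Bernoulli* **2001**, *7*.
10. Mandache, N. Exponential instability in an inverse problem for the Schrödinger equation. *Inverse Problems* **2001**, *17*.
11. Koch, H.; Rüland, A.; Salo, M. On instability mechanisms for inverse problems. *Ars Inven. Anal.* **2021**.
12. Ghosal, S.; van der Vaart, A.W. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* **2001**, *29*.
13. Beckermann, B.; Townsend, A. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.* **2017**, *38*.
14. DeVore, R.A.; Howard, R.; Micchelli, C. Optimal nonlinear approximation. *Manuscripta Math.* **1989**, *63*.
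15. Helin, T.; Lassas, M.; Oksanen, L. An inverse problem for the wave equation with one measurement and the pseudorandom source. *Anal. PDE* **2012**, *5*.
16. Garnier, J.; Papanicolaou, G. *Passive Imaging with Ambient Noise*; Cambridge University Press, 2016.
17. McWhirter, J.G.; Pike, E.R. On the numerical inversion of the Laplace transform and similar Fredholm integral equations of the first kind. *J. Phys. A* **1978**, *11*.
18. Bogachev, V.I. *Gaussian Measures*; American Mathematical Society, 1998.
19. Gill, R.D.; Levit, B.Y. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1995**, *1*.
20. Ladyženskaja, O.A.; Solonnikov, V.A.; Ural'ceva, N.N. *Linear and Quasi-linear Equations of Parabolic Type*; American Mathematical Society, 1968.
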